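# Exact Cumulative Regret and the Price of an Unknown Horizon in Noise-Free Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) is often applied to functions that can be evaluated without noise. When such a function is drawn from a Matérn Gaussian process of smoothness $\nu$ in dimension $d$, the existing general bounds on the cumulative regret are polynomial in the budget $N$ whenever $\nu<d$. We determine the optimal expected cumulative regret, including its leading constant, for every $\nu$ and $d$. It is asymptotic to
$$\kappa\,(2\log N)^{d/(2\nu)}\,E\int(\max f-f(x))^{1-d/\nu}\,dx,$$
where $\kappa$ is the constant of a deterministic design problem. Both bounds rest on the evaluation cost principle of Hu et al. (2022), which weighs an improvement collected over the whole horizon against a loss paid once. We also show that for policies that do not know $N$, the constant $\kappa$ must be replaced by its analogue for nested designs. In one dimension this second constant is strictly larger for every $\nu$, and for the Ornstein–Uhlenbeck prior it is larger by exactly the factor $1/\log 2$.

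## 1. Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function by placing a prior on it and letting the posterior guide each evaluation. The prior is usually a Gaussian process (GP), most often with a Matérn kernel. In computer experiments, one of the classical uses of BO, the evaluations are exact (Jones et al., 1998).

A policy can be judged by its final solution, which leads to the *simple regret*, or by all the points that it evaluates, which leads to the *cumulative regret*. The second criterion is appropriate when every trial is also put to use, as when a running system is tuned.

For bandits with finitely many arms, the cumulative regret is understood precisely. Lai and Robbins (1985) found its logarithmic rate and leading constant, and Lai (1987) found the Bayesian counterpart. The Lai–Robbins constant can be attained without knowing the horizon (Cappé et al., 2013), and Lattimore (2016) asks what is gained by knowing it.

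Much less is known in noise-free BO. Vakili (2022) posed the growth rate of the cumulative regret as an open problem for functions in a reproducing kernel Hilbert space (RKHS), and that version has since been solved. For functions drawn from the Matérn prior itself, we know of no matching bounds, even on the order of growth. This leads to the question studied here: *what is the smallest expected cumulative regret of noise-free BO, and can it be attained without knowing the horizon?*

Our starting point is the *evaluation cost* of Hu et al. (2022). They evaluate a point only if its expected improvement, multiplied by the number of remaining iterations, covers its expected loss. They use this test to improve a frequentist upper bound under noise. We show that under the prior, and without noise, the threshold in their test determines the optimal regret.

We make two contributions. **Firstly**, we find the exact asymptotics of the optimal regret for every Matérn prior, both with and without knowledge of the horizon (Theorem 1). The rate is $(\log N)^{d/(2\nu)}$, and the constant is an integral of a power of the optimality gap times a design constant. **Secondly**, we prove that in one dimension an unknown horizon strictly increases the constant, and we compute the increase for $\nu=1/2$ (Theorem 2).

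Section 2 states the problem and reviews earlier work. Section 3 describes the algorithm, and Section 4 contains the regret analysis. Section 5 concludes. The supporting lemmas are proved in Appendix A.

## 2. Problem Statement and Background

Write $a^+=\max(a,0)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. The size of a finite set $X$ is $|X|$. Cubes are closed and parallel to the axes, and $Q^\circ$ is the interior of $Q$. Let $D=[0,1]^d$, and let $\mathcal Q_M$ be its partition into $M^d$ equal cubes. The letters $C$ and $c$ denote positive constants that may change between lines. They depend only on $d$ and the kernel, unless a subscript indicates otherwise.

A policy selects $x_1,x_2,\dots\in D$ and observes each $f(x_n)$ exactly. It may repeat points and may use randomness independent of $f$. Define the gap and the cumulative regret by
$$g(x)=\max_D f-f(x),\qquad R_N=\sum_{n=1}^N g(x_n).$$
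Let $R_N^*$ be the infimum of $E R_N$ over all policies, which may depend on $N$. A *horizon-free* policy is a single rule that generates an infinite sequence of points.

### 2.1 Gaussian Processes

The Matérn kernel with smoothness $\nu>0$ and length-scale $\ell>0$ is
$$k(x,x')=c_0\int_{\mathbb R^d} e^{i\omega\cdot(x-x')}(a^2+|\omega|^2)^{-\tau}d\omega,\qquad \tau=\nu+\tfrac d2,\quad a=\tfrac{\sqrt{2\nu}}{\ell},$$
where $c_0$ is chosen so that $k(x,x)=1$. Throughout, we write
$$q=d/\nu,\qquad \beta_N=\sqrt{2\log N},\qquad \gamma=\min(\nu,1)/2 .$$
A centred GP $f$ with this kernel satisfies $E(f(x)-f(x'))^2\le C|x-x'|^{2\gamma}$. It has a continuous version, and $\|f\|_\infty=\max_D|f|$ has finite moments.

The RKHS $\mathcal H$ of $k$ is the Sobolev space $H^\tau(\mathbb R^d)$. For $u(x)=\int e^{i\omega\cdot x}\hat u(\omega)\,d\omega$, we use the RKHS norm and its scale-homogeneous part,
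$$\|u\|^2=c_0^{-1}\int(a^2+|\omega|^2)^\tau|\hat u|^2\,d\omega,\qquad [u]^2=c_0^{-1}\int|\omega|^{2\tau}|\hat u|^2\,d\omega\le\|u\|^2 .$$
The posterior standard deviation given the values of $f$ on a finite set $X$ is
$$\sigma_X(x)=\sup\{u(x):\|u\|\le1,\ u=0\text{ on }X\}.\tag{1}$$
This is also the distance in $\mathcal H$ from $k(\cdot,x)$ to the span of $\{k(\cdot,y):y\in X\}$.

Let $X_n=\{x_1,\dots,x_n\}$. Let $E_n$ denote expectation given the first $n$ observations and the randomness of the policy. Under this conditioning, $f$ is a GP with mean $\mu_n$ and standard deviation $\sigma_n=\sigma_{X_n}$.

### 2.2 Expected Improvement and Evaluation Cost

Let $\xi_n=\max_{i\le n}f(x_i)$ and $h(z)=z\Phi(z)+\phi(z)$. The function $h$ is increasing, and $h(z)=z+h(-z)$. The expected improvement at an unevaluated point is
$$\alpha_n(x)=E_n[(f(x)-\xi_n)^+]=\sigma_n(x)\,h\Big(\frac{\mu_n(x)-\xi_n}{\sigma_n(x)}\Big).$$
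The test of Hu et al. (2022) accepts $x$ if
$$\alpha_n(x)\ \ge\ E_n[(\xi_n-f(x))^+]/H,\tag{2}$$
with $H=N-n$. The right side is the evaluation cost. Their Lemma 2 shows that the posterior mean of an accepted point is at most $\sqrt{2\log H}$ standard deviations below $\xi_n$.

### 2.3 Related Works

For a fixed function in the Matérn RKHS, Bull (2011) obtained the minimax rate of the noise-free simple regret. For $\nu>1/2$, Iwazaki (2025) proved the cumulative regret bounds conjectured by Vakili (2022), up to logarithmic factors. They are $\tilde O(N^{1-\nu/d})$ for $\nu<d$, $O(\log^2N)$ for $\nu=d$, and $O(1)$ for $\nu>d$. Liu (2027) improved the middle case to $O(1)$.

Sample paths of the prior almost surely lie outside the RKHS. However, Iwazaki's bounds hold for $\sum_n\sigma_{n-1}(x_n)$ along any sequence, so they also apply in the Bayesian setting. The usual confidence argument multiplies them by $\sqrt{\log N}$. Takeno and Iwazaki (2026) give noise-free bounds of this kind for parallel evaluations.

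For smooth priors, de Freitas et al. (2012) showed that a branch and bound method on a finite lattice has bounded cumulative regret with a prescribed probability. Their bound depends on the sample path and leaves the exceptional event uncontrolled, so it does not bound $ER_N$. For Brownian motion, Grill et al. (2018) find an $\epsilon$-optimal point with $O(\log^2(1/\epsilon))$ evaluations, and Wang et al. (2020) treat the noisy problem. Integrals of powers of the gap also describe the cost of certified Lipschitz optimization (Bachoc et al., 2021).

In adversarial prediction with two experts, an unknown horizon is known to change the leading constant (Harvey et al., 2020). The mechanism in our problem is geometric, and it goes back to the theorem of de Bruijn and Erdős (1949) on sequences of points on a circle.

## 3. The Break-Even Index (BEI) Algorithm

The algorithm has two parts. Where the gap is clearly positive, it uses an economical design to reduce the posterior variance until the evaluation cost is no longer covered. All other points are chosen by an index derived from (2).

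### 3.1 Experiment Scheme

For a cube $Q$ and a finite set $X$, let $U(Q,X)$ consist of all $u\in\mathcal H$ that vanish on $X$ and outside $Q^\circ$. Define the design error
$$e_Q(X)=\sup\{u(x):\ x\in Q,\ u\in U(Q,X),\ [u]\le1\}.$$
This is a local and scale-free version of $\max_Q\sigma_X$. It is translation invariant and nonincreasing in $X$. Since $[u(\cdot/\lambda)]=\lambda^{-\nu}[u]$, we have
$$e_{\lambda Q}(\lambda X)=\lambda^\nu e_Q(X),\qquad\text{and}\qquad e_{Q'}(X)\le e_Q(X)\ \text{ for }Q'\subset Q.\tag{3}$$

Let $m(s)$ be the smallest size of a set $X\subset D$ with $e_D(X)\le s$. For an infinite sequence $\mathcal Y$ in $D$, let $m_{\mathcal Y}(s)$ be the length of its shortest initial segment with this property. The two design constants are
$$\kappa=\lim_{s\to0}s^q\,m(s),\qquad \kappa_{\rm seq}=\inf_{\mathcal Y}\ \limsup_{s\to0}\ s^q\,E\,m_{\mathcal Y}(s),\tag{4}$$
where the infimum is over random sequences. Lemma 2 shows that the limit exists and that both constants are positive and finite.

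Fix $\eta\in(0,1/10)$, $\delta\in(0,1/2]$ and an integer $M\ge6$. There are two versions of the algorithm.

- **Known horizon.** Put $T_n=N$ and $\kappa'=\kappa$. Let $Y(s)$ be a smallest set with $e_D(Y(s))\le s$.
- **Unknown horizon.** Put $T_n=n$ and $\kappa'=\kappa_{\rm seq}$. Independently of $f$, draw a sequence whose law is within $\eta/2$ of the infimum in (4). Let $Y(s)$ be its shortest initial segment with $e_D(Y(s))\le s$.

In both versions,
$$E|Y(s)|\le(\kappa'+\eta)s^{-q}+C_\eta\quad\text{for all }s>0.\tag{5}$$

As in Hu et al. (2022), we first evaluate the centres $x_Q$ of the cubes $Q\in\mathcal Q_M$. Let $\hat g_Q=\max_{Q'}f(x_{Q'})-f(x_Q)$, and call $Q$ *inferior* if $\hat g_Q\ge\delta$. The target accuracy in an inferior cube is
$$s_Q(T)=\min\{1/2,\ (1-5\eta)\hat g_Q/\beta_T\}.$$
Let $P_Q(T)$ be the union of two sets. The first is the copy of $Y(M^\nu s_Q(T))$ scaled into $Q$. The second is the small auxiliary set $A_Q(s_Q(T))$ from Lemma 3(b). When the horizon is unknown, $P_Q(T)$ increases with $T$.

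### 3.2 Acquisition Function

The function $Hh(-z)-h(z)$ is strictly decreasing in $z$. For $H>1$, let $z(H)>0$ be its root, which increases with $H$. Then (2) holds exactly when $\mu_n(x)+z(H)\sigma_n(x)\ge\xi_n$. The left side of this inequality is thus the incumbent value at which evaluating $x$ breaks even.

The test (2) concerns one point, whereas we must rule out a continuum of points. We therefore enlarge the horizon slightly. With $p=4+2d/\gamma$, define for $T\ge6$ and $0<s\le1$
$$H_T(s)=T\Big(\frac{\log T}{s}\Big)^{p},\qquad b_T(s)=s\,z(H_T(s)),\qquad b_T(0)=0 .$$
The *break-even index* is the continuous function
$$G_n(x)=\mu_n(x)+b_{T_n}(\sigma_n(x)).$$
It is an upper confidence bound in the sense of Srinivas et al. (2010). Its construction is close to that of the optimistic Gittins index of Gutin and Farias (2016).

### 3.3 The BEI Algorithm

> **Algorithm 1: Break-even index (BEI)**
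>
> **Require:** $\eta,\delta,M$, the planning horizons $T_n$ and the designs $Y(\cdot)$.
>
> 1. Evaluate the centres of the cubes in $\mathcal Q_M$ and identify the inferior cubes.
> 2. For $n=M^d,M^d+1,\dots$:
>    - If $P_Q(T_n)$ contains an unevaluated point for some inferior $Q$, evaluate such a point (*design step*).
>    - Otherwise, evaluate $x_{n+1}\in\arg\max_D G_n$ (*index step*).

The index equals $\xi_n$ at the best evaluated point. An index step therefore repeats that point if no new point covers its evaluation cost.

**Intuition behind the regret formula.** Consider a small region in which the gap is about $g$. Its points keep passing the test (2) until their posterior standard deviation falls to about $g/\beta_N$. Reaching this accuracy takes $\kappa(\beta_N/g)^q$ evaluations per unit volume, and each of them costs $g$. The total is $\kappa\beta_N^q\int g^{1-q}$. A horizon-free policy must reach the required accuracy for all $N$ with one sequence of points, which replaces $\kappa$ by $\kappa_{\rm seq}$.

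## 4. Regret Analysis

### 4.1 The Optimal Regret

We make the following assumptions.

**(A1)** The function $f$ is a continuous sample path on $D$ of the centred GP with the Matérn kernel $k$.

**(A2)** The kernel is known and the evaluations are noise-free.

Define
$$I(f)=\int_{\{x\in D:\ g(x)>0\}}g(x)^{1-d/\nu}\,dx,\qquad J=E\,I(f).$$

**Theorem 1.** *Assume (A1) and (A2), with any $d\ge1$ and $\nu>0$. Then $0<J<\infty$ and $0<\kappa\le\kappa_{\rm seq}<\infty$, and the following hold.*

*(a) With a known horizon,*
$$\lim_{N\to\infty}\frac{R_N^*}{(2\log N)^{d/(2\nu)}}=\kappa J .$$
*For every sequence of policies with $ER_N/R_N^*\to1$, the ratio $R_N/(2\log N)^{d/(2\nu)}$ converges to $\kappa I(f)$ in $L^1$.*

*(b) With an unknown horizon,*
$$\inf_{\text{horizon-free policies}}\ \limsup_{N\to\infty}\frac{ER_N}{(2\log N)^{d/(2\nu)}}=\kappa_{\rm seq}J .$$

*In both cases, BEI with suitable parameters comes arbitrarily close to the stated constant.*

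**Theorem 2.** *Let $d=1$. Then $\kappa_{\rm seq}>\kappa$ for every $\nu>0$. For $\nu=1/2$,*
$$\kappa=\frac1{2\ell},\qquad \kappa_{\rm seq}=\frac{1}{2\ell\log2}.$$

**Remark.** The rate in Theorem 1 is below the Bayesian bounds obtained from Iwazaki (2025) in all three regimes. For example, when $\nu=5/2$ and $d=5$, a bound of $\tilde O(\sqrt N)$ is replaced by the exact order $\log N$. Theorem 1 also shows that the expected regret is unbounded for every $\nu$, although bounded regret is possible over the RKHS ball when $\nu\ge d$. The $L^1$ statement applies in particular to Bayes-optimal policies, and describes their realized regret.

For the Ornstein–Uhlenbeck prior, the two theorems give the following.

**Corollary 1.** *Let $d=1$ and $k(x,x')=e^{-|x-x'|/\ell}$. With a known horizon, the optimal regret is asymptotic to $(J/\ell)\log N$. With an unknown horizon it is $(J/\ell)\log_2N$, in the sense of Theorem 1(b).*

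### 4.2 Proof of Theorem 1

The proof uses Lemmas 1–6. The first gives crude designs, and limits how many uncertain points can be evaluated in one cube. Part (a) is a standard interpolation bound (Wu and Schaback, 1993). Part (b) uses a determinant argument of the kind in DeVore et al. (2013).

**Lemma 1.** *(a) Every cube $Q$ contains finite sets $\Gamma_Q(s)$, increasing as $s$ decreases, with $|\Gamma_Q(s)|\le C(\mathrm{vol}(Q)s^{-q}+1)$ and the following property. If $u\in\mathcal H$ vanishes on $\Gamma_Q(s)$, then $|u|\le s[u]$ on $Q$.*

*(b) Let $y_1,\dots,y_n$ lie in a cube of side $r\le1$. If $\sigma_{\{y_1,\dots,y_{i-1}\}}(y_i)\ge s>0$ for all $i$, then $n\le C(r^ds^{-q}+\log(2/r))$.*

**Lemma 2.** *The limit in (4) exists, and $0<\kappa\le\kappa_{\rm seq}<\infty$.*

The third lemma relates the design error to the posterior standard deviation. Part (b) is a form of the screening effect in kriging (Stein, 2002).

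**Lemma 3.** *Let $Q\subset D$ be a cube, let $\eta\in(0,1)$, and let $X\subset D$ be finite.*

*(a) There is $s_\eta>0$, not depending on $X$, such that $\max_Q\sigma_X\le s\le s_\eta$ implies $e_Q(X)\le(1+\eta)s$.*

*(b) There are finite sets $A_Q(s)\subset Q$, not depending on $X$ and increasing as $s$ decreases, with $|A_Q(s)|\le\eta\,\mathrm{vol}(Q)s^{-q}+C_{Q,\eta}$, such that $e_Q(X)\le s$ implies $\max_Q\sigma_{X\cup A_Q(s)}\le(1+\eta)s$.*

The fourth lemma bounds the near-optimal set. It counts possible locations of the maximum, as in Molchan (1999), and applies a Cameron–Martin shift, as in Aurzada and Dereich (2013).

**Lemma 4.** *For $0<\epsilon\le1$, the expected number of cubes of $\mathcal Q_{\lceil\epsilon^{-1/\nu}\rceil}$ that meet $\{g\le\epsilon\}$ is at most $C\epsilon^{-1/2}$. Moreover, $0<J<\infty$.*

The fifth lemma shows that the index is almost an upper bound for $f$ on the whole domain.

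**Lemma 5.** *Let $T\ge6$. Then $b_T(s)\le\bar b_T(s):=s\sqrt{2\log H_T(s)}$, and $\bar b_T(s)$ is increasing in $T$ and in $s\in(0,1]$. For every policy and every $n$,*
$$E\max_{x\in D}\big(|f(x)-\mu_n(x)|-b_T(\sigma_n(x))\big)^+\le\frac{C}{T\log^2T}.$$

The sixth lemma turns the evaluation cost principle into a lower bound. A policy with small regret must drive the design error down to about the gap divided by $\beta_N$. Write $\underline g_Q=\min_Qg$ and $\bar g_Q=\max_Qg$.

**Lemma 6.** *Fix a cube $Q\subset D$ and $\eta,\delta\in(0,1)$. For all large $N$ and every policy,*
$$P\big(\delta\le\bar g_Q\le1/\delta,\ \ e_Q(X_N)>(1+\eta)\bar g_Q/\beta_N\big)\le N^{-\eta^2/36}(1+ER_N).$$

**PROOF OF THEOREM 1.** The claims about $J$, $\kappa$ and $\kappa_{\rm seq}$ follow from Lemmas 2 and 4. We first bound the regret of both versions of BEI.

Let $\Delta_M$ be the largest oscillation of $f$ over a cube of $\mathcal Q_M$. Then $\Delta_M\to0$ almost surely and in $L^1$ as $M\to\infty$. For $x\in Q\in\mathcal Q_M$ and $n\ge M^d$, comparison with the observed value $f(x_Q)$ gives
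$$|\hat g_Q-g(x)|\le2\Delta_M,\qquad |f(x)-\mu_n(x)|\le\Delta_M+E_n\Delta_M.\tag{6}$$
The first $M^d$ evaluations have expected regret $O(1)$ as $N\to\infty$.

**Bounding the design steps.** These steps evaluate distinct points of the sets $P_Q(N)$. By (5) and Lemma 3(b),
$$E\big[\,|P_Q(N)|\ \big|\ f\,\big]\le(\kappa'+2\eta)M^{-d}s_Q(N)^{-q}+C_{\eta,M}.$$
Their expected regret is therefore at most
$$(\kappa'+2\eta)(1-5\eta)^{-q}J_M\,\beta_N^q+O(1),\qquad J_M=E\sum_{Q\text{ inferior}}M^{-d}\,\frac{\hat g_Q+2\Delta_M}{\hat g_Q^{\,q}}.\tag{7}$$
The sum is the integral of a step function bounded by $6\|f\|_\infty\delta^{-q}$. By (6), the upper limit of this step function as $M\to\infty$ is at most $g^{1-q}\mathbf 1\{g>0\}$. Hence $\limsup_MJ_M\le J$.

**Bounding the index steps.** Let $W_n$ be the maximum in Lemma 5 with $T=T_n$. In both versions, $\sum_{M^d\le n<N}EW_n\le C$. Consider an index step, and write $x=x_{n+1}$ and $b=b_{T_n}(\sigma_n(x))$. Since $\max_Df\le G_n(x)+W_n$, we have
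$$g(x)\le W_n+b+\mu_n(x)-f(x)\le2W_n+2b.\tag{8}$$
Call the step *regular* if $g(x)>2W_n/\eta$. The other index steps have total expected regret at most $C/\eta$. By (8) and Lemma 5, a regular step satisfies
$$g(x)\le4\bar b_N(\sigma_n(x)).\tag{9}$$

We have $\bar b_N(s)\le Cs\sqrt{\log N+\log(1/s)}$. For $0<\epsilon\le1$, put
$$s(\epsilon)=c\,\epsilon\,(\log N+\log(1/\epsilon))^{-1/2},$$
with $c$ so small that $\bar b_N(s(\epsilon))\le\epsilon/8$. By (9), a regular step with $g(x)>\epsilon/2$ has $\sigma_n(x)\ge s(\epsilon)$. Deleting earlier points only increases the posterior standard deviation, so Lemma 1(b) applies to any subsequence of these steps. We consider two ranges of the gap.

*Regular steps with $g(x)\le2\delta$.* Each cube of $\mathcal Q_{\lceil\epsilon^{-1/\nu}\rceil}$ contains at most
$$C\big\{(\log N+\log(1/\epsilon))^{q/2}+\log(2/\epsilon)\big\}\le C\epsilon^{-1/4}\beta_N^q$$
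regular steps with $\epsilon/2<g(x)\le\epsilon$. By Lemma 4, all such steps together have expected regret at most $C\epsilon^{1/4}\beta_N^q$. Summing over $\epsilon=2\delta,\delta,\delta/2,\dots$ gives $C\delta^{1/4}\beta_N^q$.

*Regular steps with $g(x)>2\delta$.* By Lemma 1(b) applied to $D$, there are at most $C_\delta\beta_N^q$ of these. Each costs at most $2\|f\|_\infty$. Let
$$\Omega=\big\{2\Delta_M\le\eta\delta\ \text{ and }\ 2\sup_nE_n\Delta_M\le\eta\delta\big\}.$$
The inequalities of Markov and Doob give $P(\Omega^c)\le4E\Delta_M/(\eta\delta)$.

Suppose that $\Omega$ holds and that an index step falls in an inferior cube $Q$. All of $P_Q(T_n)$ has then been evaluated. By (3) and Lemma 3(b), $\sigma_n(x)\le(1+\eta)s_Q(T_n)$. Since $\hat g_Q\ge\delta$,
$$\log H_T\big((1+\eta)s_Q(T)\big)=(1+o(1))\log T$$
uniformly in $\hat g_Q$. Lemma 5 therefore gives $b\le(1-3\eta)\hat g_Q$ whenever $T_n\ge T_0$, where $T_0$ depends only on $\eta$, $\delta$ and the kernel. By (6) and (8),
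$$\hat g_Q-\eta\delta\le g(x)\le W_n+(1-3\eta)\hat g_Q+\eta\delta .$$
Thus $W_n\ge\eta\hat g_Q\ge\eta g(x)/2$, and the step is not regular.

On $\Omega$, every cube that is not inferior has $g\le2\delta$. Hence on $\Omega$ there are at most $T_0$ regular steps with $g(x)>2\delta$. On $\Omega^c$ we use the Cauchy–Schwarz inequality. Together with (7), this gives
$$\limsup_{N\to\infty}\frac{ER_N}{\beta_N^q}\le\frac{\kappa'+2\eta}{(1-5\eta)^q}J_M+C\delta^{1/4}+C_\delta\Big(\frac{E\Delta_M}{\eta\delta}\Big)^{1/2}.$$
Let $M\to\infty$, then $\delta\to0$, then $\eta\to0$. The upper bounds in (a) and (b) follow.

**Lower bound with a known horizon.** Fix $\eta,\delta\in(0,1)$ and $M$. For $Q\in\mathcal Q_M$, define
$$w_Q=M^{-d}\,\underline g_Q\,\bar g_Q^{-q}\,\mathbf 1\{\delta\le\bar g_Q\le1/\delta\},\qquad I_{M,\delta}=\sum_Qw_Q .$$
Then $I_{M,\delta}\le I(f)$. By continuity of $g$ and dominated convergence, $I_{M,\delta}\to I(f)$ in $L^1$ as first $\delta\to0$ and then $M\to\infty$. Let $n_Q(N)$ be the number of evaluations in $Q^\circ$ up to time $N$, so that
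$$R_N\ge\sum_Q\underline g_Q\,n_Q(N).\tag{10}$$

Take any sequence of policies with $ER_N=O(\beta_N^q)$. By Lemma 6 and (3), with probability tending to one, every cube with $w_Q>0$ satisfies
$$n_Q(N)\ge m\big(M^\nu(1+\eta)\bar g_Q/\beta_N\big).$$
For large $N$, (4) and (10) then give $R_N\ge(1-\eta)(1+\eta)^{-q}\kappa I_{M,\delta}\,\beta_N^q$. As $\eta$, $\delta$ and $M$ are arbitrary,
$$E\big(\kappa I(f)-R_N/\beta_N^q\big)^+\to0.\tag{11}$$
By the upper bound, (11) applies to policies with $ER_N\le R_N^*+1$. This proves the limit in (a). If $ER_N/\beta_N^q\to\kappa J$, then (11) and the identity $|t|=2t^+-t$ give convergence in $L^1$.

**Lower bound with an unknown horizon.** Take a horizon-free policy with $A:=\limsup_N ER_N/\beta_N^q<\infty$. We extract a random design sequence from it.

Apply Lemma 6 at $N=2^j$ and use the Borel–Cantelli lemma. The error $e_Q(X_N)$ is nonincreasing in $N$, and $\beta_{2^{j+1}}/\beta_{2^j}\to1$. Hence almost surely, for all large $N$,
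$$e_Q(X_N)\le(1+2\eta)\bar g_Q/\beta_N\quad\text{for all }Q\in\mathcal Q_M\text{ with }w_Q>0.\tag{12}$$
Let $\Omega_0$ be the event that (12) holds for all $N\ge N_0$, and put $Z=E[I_{M,\delta}\mathbf 1_{\Omega_0}]$. Suitable choices of $M$, $\delta$ and $N_0$ make $Z$ arbitrarily close to $J$. In particular, we may assume $Z>0$. Fix $\theta>0$ with $(\theta/\delta)^{1/\nu}\le\eta/M$, and construct $\mathcal Y$ as follows.

1. Draw a run of the policy, including $f$, together with a cube $Q\in\mathcal Q_M$. Use the density $w_Q\mathbf 1_{\Omega_0}/Z$ with respect to the product of $P$ and counting measure.
2. Place a cube $Q'$ of side $r=(\theta\bar g_Q)^{1/\nu}\le\eta/M$ uniformly at random inside $Q$.
3. List in order the evaluations that fall in the interior of $Q'$, and rescale $Q'$ to $D$.

By (3) and (12), the points listed up to time $N\ge N_0$ have design error at most
$$t_N=(1+2\eta)/(\theta\beta_N),$$
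which is not random. A given point lies in $Q'$ with probability at most $(rM)^d(1-\eta)^{-d}$. Since $r^d=\theta^q\bar g_Q^{\,q}$, inequality (10) gives
$$E\,m_{\mathcal Y}(t_N)\le\frac{1}{Z(1-\eta)^d}\sum_QE\big[w_Q\,\theta^q\bar g_Q^{\,q}M^d\,n_Q(N)\big]\le\frac{\theta^q\,ER_N}{Z(1-\eta)^d}.$$
The function $m_{\mathcal Y}$ is monotone and $t_{N+1}/t_N\to1$. Therefore
$$\kappa_{\rm seq}\le\frac{(1+2\eta)^qA}{Z(1-\eta)^d}.$$
Letting $Z\to J$ and $\eta\to0$ gives $A\ge\kappa_{\rm seq}J$. $\square$

### 4.3 Proof of Theorem 2

We need one more lemma. It says that the design error at a point is determined locally, and that a slight stretching changes the seminorm only slightly. The commutator argument for part (b) is in the spirit of Jaffard (1990). For an interval $Q$, let
$$e_{Q,X}(x)=\sup\{u(x):u\in U(Q,X),\ [u]\le1\}.$$

**Lemma 7.** *Let $d=1$, and let $Q$ be an interval of any length with $e_Q(X)\le3$.*

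*(a) Every $u\in U(Q,X)$ satisfies $\|u\|\le C[u]$.*

*(b) For $x\in Q$ and $\rho\ge1$, there is $v\in U(Q,X)$, supported in $[x-\rho,x+\rho]$, with $v(x)=e_{Q,X}(x)$ and $[v]\le1+C\rho^{-2}$.*

*(c) Let $\Psi'=1+\zeta\psi$, where $0\le\zeta\le1$ and $\psi:\mathbb R\to[0,1]$ is smooth with fixed bounds on its derivatives. Then composition with $\Psi$ or $\Psi^{-1}$ preserves $\mathcal H$, and every $w\in\mathcal H$ satisfies $\big|[w\circ\Psi^{-1}]-[w]\big|\le C\zeta\|w\|$. Here $C$ also depends on the derivative bounds.*

**PROOF OF THEOREM 2.**

**The strict inequality.** The idea is that if a few extra points improve a design everywhere, then the design has room to spare away from those points and can be stretched.

Fix a small $\epsilon\in(0,1/2]$. Consider pairs $X\subset X'\subset D$ with $e_D(X)\le(1+\epsilon)s$ and $e_D(X')\le s$. We claim that
$$\liminf_{s\to0}\ \min_{X\subset X'}\big\{(1+\epsilon)^qs^q|X|+s^q|X'|\big\}>2\kappa.\tag{13}$$
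Applying this to two initial segments of $\mathcal Y$ and taking expectations shows that $2\kappa_{\rm seq}$ is at least the left side of (13). So (13) implies $\kappa_{\rm seq}>\kappa$.

Suppose that (13) fails. Each of its two terms is at least $\kappa-o(1)$, so there is a sequence $s\to0$ along which both terms tend to $\kappa$. Rescale $D$ to $Q=[0,V]$, where $V=s^{-1/\nu}=s^{-q}$. Then
$$e_Q(X)\le1+\epsilon,\qquad e_Q(X')\le1,\qquad |X|=(\kappa+o(1))(1+\epsilon)^{-q}V.\tag{14}$$
The set $F=X'\setminus X$ has at most $C\epsilon V$ points for large $V$.

Let $\rho=\epsilon^{-2/3}$. Let $\psi$ be the convolution of the indicator of $\{\mathrm{dist}(\cdot,F)\ge3\rho\}$ with a fixed smooth probability density supported in $[-1,1]$. Then $\psi=0$ within distance $2\rho$ of $F$, and $\psi=1$ beyond distance $4\rho$. For a constant $\theta\in(0,1]$, define
$$\Psi(t)=t+\theta\epsilon\int_0^t\psi,\qquad \tilde Q=\Psi(Q),\qquad \tilde X=\Psi(X).$$
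Since $\rho\epsilon=\epsilon^{1/3}$ is small, the length $\tilde V$ of $\tilde Q$ satisfies
$$\tilde V\ge V+\theta\epsilon(V-8\rho|F|)\ge(1+\theta\epsilon/2)V.\tag{15}$$

If $u\in U(\tilde Q,\tilde X)$, then $w=u\circ\Psi$ belongs to $U(Q,X)$. Parts (a) and (c) of Lemma 7 give $[u]\ge(1-C\theta\epsilon)[w]$. Choose $\theta$, independently of $\epsilon$, so that $C\theta\le1/2$. Then
$$e_{\tilde Q,\tilde X}(\Psi(x))\le(1+\epsilon)\,e_{Q,X}(x)\le3\quad\text{for all }x\in Q.\tag{16}$$
In particular, Lemma 7 also applies to $(\tilde Q,\tilde X)$. We consider two cases.

- Suppose $\mathrm{dist}(x,F)>\rho$. The function $v$ from Lemma 7(b) for $(Q,X)$ vanishes on $X'$. By (14), $e_{Q,X}(x)=v(x)\le[v]\le1+C\rho^{-2}$. We then apply (16).
- Suppose $\mathrm{dist}(x,F)\le\rho$. Then $\Psi$ is a translation on $[x-\rho,x+\rho]$. Take $v$ from Lemma 7(b) for $(\tilde Q,\tilde X)$ at $\Psi(x)$. The function $v\circ\Psi\in U(Q,X)$ is a translate of $v$. By (14), $v(\Psi(x))\le(1+\epsilon)[v]$.

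The two cases give
$$e_{\tilde Q}(\tilde X)\le(1+\epsilon)(1+C\epsilon^{4/3}).$$
By (3), (4) and (15),
$$|X|=|\tilde X|\ge(\kappa+o(1))\frac{(1+\theta\epsilon/2)V}{(1+\epsilon)^q(1+C\epsilon^{4/3})^q}.$$
Comparison with (14) yields $1+\theta\epsilon/2\le(1+C\epsilon^{4/3})^q$. This is false for small $\epsilon$, which proves (13).

**The case $\nu=1/2$.** Here $q=2$ and $[u]^2=(\ell/2)\int u'^2$. The points of $X$ cut $D$ into subintervals. If $u$ vanishes at both ends of a subinterval of length $l$, then $u^2\le(l/4)\int u'^2$ on it, and the symmetric tent function attains equality. Hence $e_D(X)^2$ equals the length of the longest subinterval divided by $2\ell$. Equal spacing gives $\kappa=1/(2\ell)$.

For the upper bound on $\kappa_{\rm seq}$, we use the sequence of de Bruijn and Erdős (1949). Its $i$th term is the fractional part of $\log_2(2i-1)$. Its first $n$ terms include $0$, and they coincide with the fractional parts of $\log_2j$ for $n\le j<2n$. All subintervals therefore have length at most $\log_2(1+1/n)\le1/(n\log2)$. Thus $\kappa_{\rm seq}\le\kappa/\log2$.

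For the lower bound we need a version of their inequality that survives taking expectations. Given a random sequence, let $m_j=m_{\mathcal Y}((2\ell j)^{-1/2})$. This is the first time at which all subintervals have length at most $1/j$. We have $m_1=0$, and we may assume that every $Em_j$ is finite.

Consider the entropy $\sum_il_i\log(1/l_i)$ of the subinterval lengths. It starts at zero, and it is at least $\log K$ at time $m_K$. Splitting a subinterval of length $l$ raises it by at most $l\log2$. Hence
$$\frac{\log K}{\log2}\le\sum_{j=1}^{K-1}\frac{m_{j+1}-m_j}{j}=\frac{m_K}{K-1}+\sum_{j=2}^{K-1}\frac{m_j}{j(j-1)}.$$
Taking expectations and letting $K\to\infty$ gives $\limsup_jEm_j/j\ge1/\log2$. Thus $\kappa_{\rm seq}\ge\kappa/\log2$. $\square$

## 5. Conclusion

We have determined the optimal cumulative regret of noise-free BO under every Matérn prior, with and without knowledge of the horizon. The evaluation cost fixes the accuracy needed in each part of the domain, and a design constant fixes the number of evaluations needed to reach it. In one dimension, an unknown horizon strictly increases the regret at leading order.

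Two questions remain. The first is whether $\kappa_{\rm seq}>\kappa$ also holds for $d\ge2$, where our stretching argument does not apply. The second is how to compute the constants and near-optimal designs, which we have done only for $d=1$ and $\nu=1/2$.

## Appendix A. Proofs of the Supporting Lemmas

**Proof of Lemma 1.** (a) Let $j_0=\lceil\nu\rceil$. In a cube of side $r$, take the tensor grid with $j_0+1$ equally spaced nodes per side. It has $p_0=(j_0+1)^d$ points $y$. Its Lagrange polynomials $L_y$ reproduce polynomials of degree $j_0$, and $\sum_y|L_y|\le C$ on the cube. For $x$ in the cube, Taylor's theorem gives
$$\Big|e^{i\omega\cdot x}-\sum_yL_y(x)e^{i\omega\cdot y}\Big|\le C\min(1,r|\omega|)^{j_0+1}.$$
If $u$ vanishes on the grid, the Cauchy–Schwarz inequality yields
$$u(x)^2\le C[u]^2\int\min(1,r|\omega|)^{2j_0+2}|\omega|^{-2\nu-d}d\omega=Cr^{2\nu}[u]^2.\tag{17}$$
Let $\Gamma_Q(s)$ be the union of these grids over the dyadic subcubes of $Q$, down to the first generation whose side satisfies $Cr^{2\nu}\le s^2$. The size bound follows by summing a geometric series.

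(b) Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the matrix $(k(y_i,y_j))$. Its determinant is the product of the successive conditional variances, so $\prod_i\lambda_i\ge s^{2n}$.

Apply (17) on $2^{jd}$ equal subcubes. By (1), all the functions $k(\cdot,y_i)$ are within $C(r2^{-j})^\nu$ of a subspace of dimension at most $p_02^{jd}$. Hence
$$\sum_{i>p_02^{jd}}\lambda_i\le Cn(r2^{-j})^{2\nu}.$$
For $i\ge2p_0$, take the largest $j$ with $2p_02^{jd}\le i$. This gives $\lambda_i\le Cnr^{2\nu}i^{-1-2/q}$. For $i<2p_0$, the same bound holds without the factor $r^{2\nu}$, because $\lambda_i\le n$. Using $n!\ge(n/e)^n$, we obtain
$$s^{2n}\le r^{-4p_0\nu}\big(Cr^{2\nu}n^{-2/q}\big)^n.$$
If $n\ge\log(1/r)$, taking $n$th roots gives $s^2\le Cr^{2\nu}n^{-2/q}$, that is, $n\le Cr^ds^{-q}$. $\square$

**Proof of Lemma 2.** Listing the points of the nested sets $\Gamma_D(s)$ in order shows that $\kappa_{\rm seq}<\infty$. Since $m\le m_{\mathcal Y}$, we have $\limsup_{s\to0}s^qm(s)\le\kappa_{\rm seq}$.

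Fix $t>s$ and put $r=(s/t)^{1/\nu}$. Take a set of $m(s)$ points with design error at most $s$. A uniformly placed subcube of side $r$ contains on average at most $m(s)r^d(1-r)^{-d}$ of them. Rescaling a subcube that meets this bound, and using (3), gives
$$t^qm(t)\le s^qm(s)(1-r)^{-d}.$$
Thus $\liminf_{s\to0}s^qm(s)\ge\sup_tt^qm(t)$, so the limit exists and equals the supremum. It is positive because $m(t)\ge1$ for small $t$. $\square$

**Proof of Lemma 3.** (a) Let $u\in U(Q,X)$. By (1), $|u|\le s\|u\|$ on $Q$, so $\int u^2\le s^2\|u\|^2$. Since $(a^2+|\omega|^2)^\tau\le(1+\eta)|\omega|^{2\tau}+C_\eta$,
$$\|u\|^2\le(1+\eta)[u]^2+C_\eta s^2\|u\|^2.$$
For small $s$ this gives $\|u\|\le(1+\eta)[u]$, and (a) follows.

(b) Divide $Q$ into $K^d$ equal cubes, with $K\ge3$. Those touching $\partial Q$ have total volume at most $2d\,\mathrm{vol}(Q)/K$. Let $Q^-$ be the union of the others. Put into $A_Q(s)$ the sets $\Gamma_{Q'}(s)$ of all the boundary cubes $Q'$. For large $K$ this respects the size bound, and it makes the posterior standard deviation at most $s$ on those cubes.

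Choose a smooth $\chi$ with $0\le\chi\le1$, supported in $Q^\circ$ and equal to one on $Q^-$. We claim that there is a finite set $F\subset Q$ such that
$$\|\chi u\|\le1+\eta\quad\text{whenever }\|u\|\le1\text{ and }u=0\text{ on }F.\tag{18}$$
Given (18), add $F$ to $A_Q(s)$. If $\|u\|\le1$ and $u$ vanishes on $X\cup F$, then $\chi u\in U(Q,X)$. Hence $u(x)\le s[\chi u]\le(1+\eta)s$ on $Q^-$, and (b) follows from (1).

Suppose that (18) fails. Then there are functions $u_j$ that vanish on the first $j$ points of a dense sequence in $Q$, with $\|u_j\|\le1$ and $\|\chi u_j\|>1+\eta$. Along a subsequence, $u_j$ converges weakly to some $u$, which vanishes on $Q$. The functions $v_j=u_j-u$ converge weakly to zero and satisfy $\chi v_j=\chi u_j$. Also $\|v_j\|^2=\|u_j\|^2-\|u\|^2+o(1)\le1+o(1)$.

Let $\Lambda$ be the Fourier multiplier with $\|v\|=\|\Lambda v\|_{L^2}$. Its symbol $\lambda(\omega)$ is a constant times $(a^2+|\omega|^2)^{\tau/2}$. On the Fourier side, the operator $B=\Lambda\chi\Lambda^{-1}-\chi$ has kernel $\hat\chi(\omega-\omega')(\lambda(\omega)/\lambda(\omega')-1)$. Since $\hat\chi$ decays rapidly, this kernel is bounded in modulus by
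$$C_\chi(1+|\omega-\omega'|)^{-d-1}(1+|\omega'|)^{-1}.$$
The part with $|\omega'|\le R$ is Hilbert–Schmidt, and the rest has norm $O(1/R)$ by Young's inequality. Thus $B$ is compact on $L^2$, and
$$\|\chi v_j\|\le\|\chi\Lambda v_j\|_{L^2}+\|B\Lambda v_j\|_{L^2}\le1+o(1).$$
This is a contradiction. $\square$

**Proof of Lemma 4.** Let $M=\lceil\epsilon^{-1/\nu}\rceil$. Fix a smooth $\psi$, supported in $[-1,1]^d$ and equal to one on $[-1/2,1/2]^d$. For $Q\in\mathcal Q_M$, put $u_Q(x)=2\epsilon\,\psi(M(x-x_Q))$. Then $\|u_Q\|\le C\epsilon M^\nu\le C$.

Let $\mathcal A_Q$ be the set of continuous functions on $D$ all of whose maximizers lie in the cube with centre $x_Q$ and side $2/M$. A function belongs to at most $3^d$ of these sets. If $Q$ meets $\{g\le\epsilon\}$, then $f+u_Q\in\mathcal A_Q$.

By the Cameron–Martin theorem, the law of $f+u_Q$ has density $\exp(Z-\|u_Q\|^2/2)$ with respect to that of $f$, where $Z\sim N(0,\|u_Q\|^2)$. Put $\theta=1/(2+2q)$. Hölder's inequality and then concavity give
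$$\sum_QP(f+u_Q\in\mathcal A_Q)\le C\sum_QP(f\in\mathcal A_Q)^{1-\theta}\le CM^{d\theta}\le C\epsilon^{-1/2}.$$

It follows that $E\,\mathrm{vol}\{g\le\epsilon\}\le C\epsilon^{q-1/2}$. The set $\{\epsilon/2<g\le\epsilon\}$ therefore contributes at most $C\epsilon^{1/2}$ to $J$, and this is summable over $\epsilon=2^{-j}$. The set $\{g>1\}$ contributes at most $2E\|f\|_\infty$. Finally, $J>0$ because $f$ is almost surely not constant. $\square$

**Proof of Lemma 5.** For $z\ge0$ we have $h(-z)=\int_0^\infty t\,\phi(z+t)\,dt\le\phi(z)$. Restricting the integral to $t\le1/(1+z)$ gives
$$c(1+z)^{-2}e^{-z^2/2}\le h(-z)\le e^{-z^2/2}.\tag{19}$$
The root $z=z(H)$ satisfies $(H-1)h(-z)=z$. For $H\ge6$, (19) therefore implies
$$z(H)\le\sqrt{2\log H},\qquad e^{-z(H)^2/2}\le C(1+z(H))^3/H.\tag{20}$$
For the first inequality, the case $z<1$ is trivial, and otherwise $1\le He^{-z^2/2}$. Hence $b_T\le\bar b_T$. Monotonicity in $T$ is clear. The derivative of $\bar b_T$ in $s$ has the sign of $2\log H_T(s)-p$, which is positive because $\log T\ge\sqrt e$.

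Condition on the history and let $L=\log T$. Conditioning does not increase the variance of increments. The increments of $f-\mu_n$ thus have standard deviation at most $C|x-x'|^\gamma$, and $|\sigma_n(x)-\sigma_n(x')|$ obeys the same bound. Points with $\sigma_n=0$ have been evaluated and contribute nothing.

For $s=2^{-j}$ with $j\ge0$, cover $D$ by at most $C(L/s)^{2d/\gamma}$ cubes of side $r=(s^2/L)^{1/\gamma}$. Let $S$ be a nonempty intersection of one such cube with $\{s/2<\sigma_n\le s\}$. Put $\bar\sigma=\sup_S\sigma_n$ and $\bar z=z(H_T(\bar\sigma))$. By (20), $(1+\bar z)^2\le CL/s$, and so
$$r^\gamma(1+\bar z)\le C\bar\sigma/(1+\bar z).$$
On $S$ we have $b_T(\sigma_n)\ge\sigma_n\bar z\ge\bar\sigma\bar z-Cr^\gamma\bar z$.

Dudley's entropy bound gives $E_n\sup_S(f-\mu_n)\le Cr^\gamma$. By the Borell–TIS inequality, the conditional probability that $\sup_S|f-\mu_n|$ exceeds $Cr^\gamma+\bar\sigma t$ is at most $2e^{-(t^+)^2/2}$ (see Adler and Taylor, 2007, for both results). Integrating this tail and using (20),
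$$E_n\sup_S\big(|f-\mu_n|-b_T(\sigma_n)\big)^+\le2\int_{\bar z-C/(1+\bar z)}^\infty e^{-(t^+)^2/2}dt\le Ce^{-\bar z^2/2}\le\frac CT\Big(\frac Ls\Big)^{3/2-p}.$$
Summing over the cubes and over $j$ gives $CT^{-1}\sum_j(2^jL)^{-5/2}\le C/(TL^2)$. $\square$

**Proof of Lemma 6.** Let $x$ maximize $\sigma_N$ over $Q$, chosen as a measurable function of the history, and let $s=\sigma_N(x)>0$. Then $Z=(f(x)-\mu_N(x))/s$ is standard normal. Every evaluation has regret at least $\max_Df-\xi_N\ge(f(x)-\xi_N)^+$. An improvement that is left uncollected is therefore charged $N$ times:
$$N\,E\,\alpha_N(x)\le ER_N.\tag{21}$$

On the event in the lemma, and for large $N$, we have $s>(1+\eta/2)\bar g_Q/\beta_N$. Otherwise Lemma 3(a), with $\eta/4$ in place of $\eta$, would give $e_Q(X_N)\le(1+\eta)\bar g_Q/\beta_N$. Suppose also that $Z\le\eta\beta_N/6$, and put $\theta=1-\eta/6$. Then
$$\frac{\xi_N-\mu_N(x)}{s}\le\frac{g(x)}{s}+Z\le\Big(\frac{1}{1+\eta/2}+\frac\eta6\Big)\beta_N\le\theta\beta_N .$$
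By (19), for large $N$,
$$\alpha_N(x)\ge\frac{\delta}{\beta_N}h(-\theta\beta_N)\ge c\,\delta\beta_N^{-3}N^{-\theta^2}\ge N^{-\theta}.$$
By (21) and Markov's inequality, this has probability at most $N^{-\eta/6}ER_N$. Finally, $P(Z>\eta\beta_N/6)\le N^{-\eta^2/36}$. $\square$

**Proof of Lemma 7.** Fix a smooth $\chi$, supported in $[-1,1]$ and equal to one near zero. We use the standard multiplier bound
$$\|\varphi u\|\le C\max_{0\le j\le\lceil\tau\rceil}\|\varphi^{(j)}\|_\infty\,\|u\|.\tag{22}$$

(a) For $y\in\mathbb R$ and $R\ge1$, the function $\chi((\cdot-y)/R)\,u$ belongs to $U(Q,X)$. Thus $u(y)^2\le9[\chi((\cdot-y)/R)\,u]^2$. Integrate over $y$ and apply Plancherel's theorem in $y$:
$$\int u^2\le CR\iint|\omega+\omega'/R|^{2\tau}|\hat\chi(\omega')|^2|\hat u(\omega)|^2\,d\omega'd\omega\le CR[u]^2+CR^{1-2\tau}\int u^2 .$$
Since $2\tau>1$, a large constant $R$ gives $\int u^2\le C[u]^2$. This proves (a).

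(b) Translate so that $x=0$. If $e_{Q,X}(0)=0$, take $v=0$. Otherwise, note that by (a), $U(Q,X)$ is a Hilbert space under the inner product $\langle\cdot,\cdot\rangle$ associated with $[\cdot]$. Let $u$ be the normalized representer of evaluation at $0$. Then $[u]=1$ and $u(0)=e_{Q,X}(0)$, and $u$ is orthogonal to every element of $U(Q,X)$ that vanishes at $0$.

Let $u_1(t)=tu(t)$ and $u_2(t)=t^2u(t)$. Both lie in $U(Q,X)$, since $u$ has compact support, and $\langle u,u_2\rangle=0$. We have $\hat u_1=i\hat u'$ and $\hat u_2=i\hat u_1'$. Integration by parts gives
$$[u_1]^2=\langle u_1,u_1\rangle-\langle u,u_2\rangle=-\frac{i}{c_0}\int\big(|\omega|^{2\tau}\big)'\,\hat u\,\overline{\hat u_1}\,d\omega .$$
Because $2\tau>1$, the derivative is bounded in modulus by $C(a^2+\omega^2)^\tau$. Hence $[u_1]^2\le C\|u\|\|u_1\|$, and (a) gives $\|u_1\|\le C$.

Let $w(t)=(1-\chi(t/\rho))u(t)$. Then $w(t)=\rho^{-1}\varphi(t/\rho)u_1(t)$, where $\varphi(t)=(1-\chi(t))/t$ is smooth with bounded derivatives. By (22), $\|w\|\le C/\rho$. Since $w\in U(Q,X)$ and $w(0)=0$, it is orthogonal to $u$. The function $v=u-w$ therefore satisfies $[v]^2=1+[w]^2\le1+C\rho^{-2}$, and it has the required support and value.

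(c) Write $\tau=j+\theta$, with $j$ an integer and $0\le\theta<1$. Up to a constant factor, $[w]=S(w^{(j)})$, where $S$ is the $L^2$ norm if $\theta=0$, and otherwise
$$S(v)^2=\iint\frac{(v(t)-v(t'))^2}{|t-t'|^{1+2\theta}}\,dt\,dt'.$$
Let $\Theta=\Psi^{-1}$. Then $\Theta'-1$ and the higher derivatives of $\Theta$ are $O(\zeta)$. By a change of variables, composition with $\Theta$ multiplies both $S$ and the $L^2$ norm by $1+O(\zeta)$. The chain rule gives
$$(w\circ\Theta)^{(j)}=w^{(j)}\circ\Theta+\sum_{i=1}^j\varphi_i\cdot(w^{(i)}\circ\Theta),$$
where each $\varphi_i$ and its derivative are $O(\zeta)$. Moreover,
$$S(\varphi v)\le C(\|\varphi\|_\infty+\|\varphi'\|_\infty)\big(S(v)+\|v\|_{L^2}\big).$$
The sum thus has seminorm at most $C\zeta\|w\|$, and the stated inequality follows. The same argument with $\Psi$ in place of $\Theta$ shows that both compositions preserve $\mathcal H$. $\square$

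## References

R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

F. Aurzada and S. Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.

F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.

A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 12, 2011.

O. Cappé, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.*, 41, 2013.

N. G. de Bruijn and P. Erdős. Sequences of points on a circle. *Indag. Math.*, 11, 1949.

N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

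R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37, 2013.

J.-B. Grill, M. Valko and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.

E. Gutin and V. Farias. Optimistic Gittins indices. *NeurIPS*, 2016.

N. Harvey, C. Liaw, E. Perkins and S. Randhawa. Optimal anytime regret for two experts. *FOCS*, 2020.

S. Hu, H. Wang, Z. Dai, B. K. H. Low and S. H. Ng. Adjusted expected improvement for cumulative regret minimization in noisy Bayesian optimization. arXiv:2205.04901, 2022.

S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. *NeurIPS*, 2025.

S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 7, 1990.

D. R. Jones, M. Schonlau and W. J. Welch. Efficient global optimization of expensive black-box functions. *J. Global Optim.*, 13, 1998.

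T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 15, 1987.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6, 1985.

T. Lattimore. Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *COLT*, 2016.

Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813, 2027.

G. M. Molchan. Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.*, 205, 1999.

N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

M. L. Stein. The screening effect in kriging. *Ann. Statist.*, 30, 2002.

S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

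S. Vakili. Open problem: regret bounds for noise-free kernel-based bandits. *COLT*, 2022.

Z. Wang, V. Y. F. Tan and J. Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. arXiv:2001.09327, 2020.

Z. Wu and R. Schaback. Local error estimates for radial basis function interpolation of scattered data. *IMA J. Numer. Anal.*, 13, 1993.
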